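\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\title{Adaptive Trading Meets Black-Scholes No Sooner:\\
An $n^{-1/2}$ Lower Bound for Deterministic Minimax Hedging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\X{\mathcal{X}}
\def\one{\mathbf{1}}
\newcommand{\CVC}{\textnormal{CVC}}
\newcommand{\Vfee}{V_{\mathrm{fee}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Loss}{Loss}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
In the pricing game of Abernethy, Frongillo and Wibisono, an investor hedges an option on a uniform grid of dates. Nature chooses a continuous price process whose conditional mean squared returns are at most those of geometric Brownian motion. The value of the game tends to the Black-Scholes price as the grid is refined. We remove the grid, together with the bound on returns that is attached to it, and let the investor watch the price and decide when to trade. For every convex, Lipschitz, non-affine payoff, we prove that a deterministic strategy with at most $n$ trades has a worst-case expected loss that exceeds the Black-Scholes price by $\Omega(n^{-1/2})$. Positions must be bounded, but the bound is arbitrary and does not enter the estimate. A schedule fixed in advance achieves the same order. For the same payoffs, a fee $\phi$ per trade raises the minimax price by $\Theta(\phi^{1/3})$, and with $n\ge2$ trades and $b$ random bits hidden from Nature the excess is $\Theta((n2^b)^{-1/2})$. The main step is a duality argument showing that Nature can skew the returns while evading any trading rule that rarely fires.
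\end{abstract}

\section{Introduction}

The seller of an option can offset its payoff by trading the underlying asset. If the asset follows geometric Brownian motion (GBM) and trading is continuous, the cost of doing so is the Black-Scholes price $\beta$ \cite{BS}. Abernethy, Frongillo and Wibisono \cite{AFW} arrived at the same number without assuming a model. In their game an adversary, Nature, picks the law of a continuous price path, subject to a bound on conditional second moments at every time scale. The investor trades at the times $0,1/n,2/n,\dots$, and his minimax expected loss converges to $\beta$.

How many trades does he need to come within a given distance of $\beta$? A fixed grid looks wasteful. No continuous martingale allowed by the constraint has an expected payoff above $\beta$, so Nature profits only by giving the price a predictable drift. Against a grid she can arrange for the drift to average out between consecutive dates. An investor who watches the price could leave it alone while it looks innocent, and place a large bet when it does not.

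Rare inspections can in fact be very effective. Suppose that the investor secretly picks one period of a fine grid at random, and holds a suitably magnified position during that period only. With two trades he obtains the expected gain of hedging on the whole grid. One may hope to get a similar effect without coins, by letting the fluctuations of the price decide when to inspect.

We show that this hope fails. However the $n$ trading times depend on the path, Nature can force an expected loss of $\beta+\Omega(n^{-1/2})$, for every convex Lipschitz payoff that is not affine. The order is attained by a schedule fixed in advance. The lower bound also determines the cost of a fixed fee per trade, and it shows that each secret random bit is worth a doubling of the number of trades, up to an overall constant factor.

Nature's strategy divides time into short cells. If the investor is likely to trade in a cell, she plays a fair random walk and lets him spend the trade. Otherwise she skews the return over the cell. The difficulty is that he may still trade on an arbitrary set of paths of small probability. She must switch off her drift whenever he does, respect the variance constraint conditionally on every history, and give up almost no variance. We obtain such a law from linear programming duality. If none existed, a cubic payoff could be nearly replicated by long positions in variance contracts and a stock position whose random part has bounded variation. An anti-concentration argument rules this out.

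Three remarks delimit the results.
\begin{enumerate}
\item Each strategy must have some finite bound on its positions and on its number of trades. The bounds may depend on the strategy, and our constants do not depend on them.
\item Besides the variance constraint, \cite{AFW} imposes a hard bound on the return between consecutive grid dates. Our game has no grid, and both our upper and our lower bounds concern the game without that constraint.
\item The constant in the lower bound comes from a compactness argument and is not explicit. We do not know whether $\sqrt n$ times the excess over $\beta$ has a limit.
\end{enumerate}

\subsection*{Previous Work}

Pricing through a game against Nature goes back to Shafer and Vovk \cite{SV} and to DeMarzo, Kremer and Mansour \cite{DKM}. The limit theorem of \cite{AFW} gives no rate. Abernethy, Bartlett, Frongillo and Wibisono \cite{ABFW} later showed that the Black-Scholes hedge is nearly optimal under a cumulative constraint on squared returns, and Lam and Liu \cite{LL} treated non-convex and American payoffs with returns confined to given sets. In the games of \cite{AFW,ABFW,LL} the rounds are prescribed. We know of no earlier lower bound on the excess price in the game of \cite{AFW} when the investor chooses the trading times.

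The choice of trading times has been studied extensively within a fixed stochastic model. The closest result is that of C.~Geiss and S.~Geiss \cite{GG}, who show that random time nets do not improve on the order $n^{-1/2}$ of the $L^2$ hedging error under GBM. Fukasawa \cite{Fuk} and Rosenbaum and Tankov \cite{RT} find asymptotically optimal rebalancing rules. A hedging error under driftless GBM has mean zero, so such bounds do not affect the expected loss considered here. Indeed, against GBM an investor who never trades already achieves $\beta$.

Several of our tools are standard. The upper bound uses a grid that becomes finer near expiration, as in \cite{Geiss}. Lemma~\ref{lem:moments} is a John--Nirenberg inequality for processes; see L\^e \cite{Le} for such inequalities and their history. Reading Lagrange multipliers as a hedging portfolio is the basic device of model-independent pricing \cite{BHP}, and securities that pay variance appear in \cite{SV}. In our proof they are only multipliers, and the investor cannot trade them.

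\section{The Option Game with Free Trading Times}

\paragraph{Notation.} For a sequence $(Y_k)$ we write $\Delta Y_k=Y_{k+1}-Y_k$. A standard normal variable is denoted by $\mathcal N$. The letter $C$ and the constants in $O(\cdot)$ depend only on the payoff $g$ and the variance parameter $c$.

\subsection{Problem setting and definitions.}

Fix $c>0$ and a convex, $L$-Lipschitz payoff $g\colon[0,\infty)\to[0,\infty)$. For $\gamma>0$ let
\[
u^\gamma(t,x)=\E\, g\big(x\,e^{\sqrt\theta\,\mathcal N-\theta/2}\big),\qquad \theta=\gamma(1-t).
\]
The Black-Scholes price is $\beta=u^c(0,1)=\E\,g(G(1))$, where $G$ is driftless GBM with volatility $\sqrt c$ and $G(0)=1$. For $t<1$ the function $u^\gamma(t,x)$ is smooth in $(\gamma,t,x)$, and
\begin{equation}\label{eq:delta}
u^\gamma_x(t,x)=\E\, g'\big(x\,e^{\sqrt\theta\,\mathcal N+\theta/2}\big).
\end{equation}
In particular $u^\gamma(t,\cdot)$ is convex and $L$-Lipschitz, and it is affine only if $g$ is.

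\begin{definition}[\CVC, from \cite{AFW}]
Let $X\colon[0,1]\to(0,\infty)$ be a continuous process with $X(0)=1$ and natural filtration $(\F_t)$. It satisfies the \emph{continuous variance constraint} if
\[
\E\big[(X(t)/X(s)-1)^2\mid\F_s\big]\le e^{c(t-s)}-1\quad\text{a.s., for all }0\le s\le t\le1.
\]
The set of such processes is $\X_C$.
\end{definition}

\begin{definition}
A \emph{strategy} is a bounded measurable function $H(t,x)$ of a time $t\in[0,1)$ and a continuous positive path $x$, with the following properties. The value $H(t,x)$ depends only on $x|_{[0,t]}$. For each $x$, the map $t\mapsto H(t,x)$ is a right-continuous step function. Its number of jumps $N(x)$, counted with the convention $H(0-,x)=0$, is bounded in $x$. We call these jumps \emph{trades}.
\end{definition}

Thus $H(t,x)$ is the number of shares held just after time $t$. We usually omit the argument $x$.

\subsection{The three games.}

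The investor announces a strategy $H$, and Nature answers with $X\in\X_C$. His expected loss is
\[
\Loss(H,X)=\E\Big[g(X(1))-\int_0^1H(t)\,dX(t)\Big].
\]
The integral is a finite sum, and it is integrable by Lemma~\ref{lem:moments} below. We limit trading in three ways.
\begin{itemize}
\item \emph{A quota.} Let $V(n)=\inf_{H:\,N\le n}\ \sup_{X\in\X_C}\Loss(H,X)$.
\item \emph{A fee.} Let $\Vfee(\phi)=\inf_H\sup_{X\in\X_C}\big(\Loss(H,X)+\phi\,\E N\big)$.
\item \emph{A quota with secret coins.} The investor announces $2^b$ strategies, each with at most $n$ trades, and uses one of them, drawn uniformly and independently of $X$. Let
\[
V(n,b)=\inf_{H_1,\dots,H_{2^b}}\ \sup_{X\in\X_C}\ 2^{-b}\sum_i\Loss(H_i,X).
\]
\end{itemize}

\section{The Main Result}

We first deduce the main theorem from an upper bound (Lemma~\ref{lem:upper}) and a lower bound (Theorem~\ref{thm:lower}). The lower bound rests on Lemma~\ref{lem:skew}, which is the core of the paper. The lemmas are proved in the appendix.

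\begin{theorem}\label{thm:main}
Let $g$ be convex, Lipschitz and not affine. There are constants $0<\kappa_1<\kappa_2$, depending only on $g$ and $c$, such that
\begin{align*}
\kappa_1n^{-1/2}&\le V(n)-\beta\le\kappa_2n^{-1/2} &&\text{for all }n\ge1,\\
\kappa_1\phi^{1/3}&\le \Vfee(\phi)-\beta\le\kappa_2\phi^{1/3} &&\text{for all }0<\phi\le1,\\
\kappa_1(n2^b)^{-1/2}&\le V(n,b)-\beta\le\kappa_2(n2^b)^{-1/2} &&\text{for all }n\ge2,\ b\ge0.
\end{align*}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:upper} gives the first upper bound, and the choice $n=\lceil\phi^{-2/3}\rceil$ gives the second. For the third, take the strategy of that lemma with $(n-1)2^b$ periods, and group the periods into $2^b$ consecutive blocks of $n-1$. Let $H_i$ hold $2^b$ times the prescribed position during block $i$, and nothing outside it. Each $H_i$ makes at most $n$ trades, and their average is the original strategy.

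Theorem~\ref{thm:lower} gives $\Vfee(\phi)\ge\beta+\kappa\phi^{1/3}$ for small $\phi$. Since $V(n)\ge\Vfee(\phi)-n\phi$, the choice $\phi=(\kappa/2n)^{3/2}$ yields $V(n)\ge\beta+(\kappa/2)^{3/2}n^{-1/2}$ for large $n$. Monotonicity in $\phi$ and $n$ covers the remaining values. Finally, the average of $2^b$ strategies with $n$ trades each is a strategy with at most $n2^b$ trades, so $V(n,b)\ge V(n2^b)$.
\end{proof}

The first lemma says that, for continuous paths, \CVC\ controls higher moments as well.

\begin{lemma}\label{lem:moments}
If $X\in\X_C$ and $e^{c(t-s)}-1\le10^{-4}$, then
\[
\E\Big[\sup_{s\le y\le t}|X(y)/X(s)-1|^4\;\Big|\;\F_s\Big]\le C(t-s)^2.
\]
Consequently $\E\sup_{t\le1}X(t)^4\le C$.
\end{lemma}

\begin{lemma}\label{lem:upper}
For each $n$ there is a strategy $H$, constant on each period of a fixed partition of $[0,1)$ into $n$ intervals, such that $\Loss(H,X)\le\beta+Cn^{-1/2}$ for all $X\in\X_C$.
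\end{lemma}

We turn to Nature's play within a cell. Fix a variance $v\in(0,1)$, a number of steps $m$, and a tolerance $r\in(0,1)$. Put $\sigma=\sqrt{v/m}$. For $\xi\in\{-1,0,1\}^m$ define
\[
S_k=\prod_{i=1}^k(1+\sigma\xi_i),\qquad W_k=\frac{S_k-1}{\sqrt v},\qquad \nu_k=\frac{S_k^2}{m}.
\]
Here $S_k$ is the price relative to the start of the cell, and $\Delta W_k=S_k\xi_{k+1}/\sqrt m$. Let $\G_k$ be generated by $\xi_1,\dots,\xi_k$. Let $P$ be the \emph{fair walk}, under which the $\xi_i$ are independent and uniform on $\{-1,1\}$. A stopping time $\tau\le m$ on the ternary tree will mark the investor's first trade in the cell.

\begin{definition}\label{def:adm}
A law $Q$ on $\{-1,0,1\}^m$ is \emph{admissible for $\tau$} if
\begin{enumerate}
\item[(a)] $\E_QW_k=0$ for all $k\le m$;
\item[(b)] $|\E_Q[\xi_{k+1}\mid\G_k]|\le m^{-1/2}\,\one\{k<\tau\}$ for all $k<m$;
\item[(c)] $\E_Q[W_j-W_l\mid\G_l]\le rS_l$ for all $l<j$;
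\item[(d)] $\E_Q\big[(W_j-W_l)^2-\sum_{k=l}^{j-1}\nu_k\mid\G_l\big]\le0$ for all $l<j$, with equality for $(l,j)=(0,m)$.
\end{enumerate}
\end{definition}

The fair walk is admissible for every $\tau$. Conditions (a) and (b) will make the investor's expected gain vanish. Condition (d) bounds the variance over every subinterval and uses all of it over the whole cell. Condition (c) is needed because an upward drift raises the price level, and with it the variance of all later price changes. The next lemma shows that a small cut in volatility pays for this effect.

\begin{lemma}\label{lem:glue}
Let $K\ge c$ be an integer, and put
\begin{equation}\label{eq:params}
\omega=r\sqrt{c/K},\qquad\gamma=\frac{c}{1+3\omega},\qquad v=\frac\gamma K.
\end{equation}
Divide $[0,1]$ into $K$ equal cells of $m$ equal steps each, and let $X$ start at $1$ and be linear on each step. Suppose that in every cell, given the past, the prices at the ends of the steps divided by the price at the start of the cell follow a law that is admissible for some stopping time. If $m$ is large enough in terms of $\omega$, then $X\in\X_C$.
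\end{lemma}

The cut in volatility costs Nature an amount of order $r\sqrt v$. She earns an amount of order $\sqrt v$ times the third moment of $W_m$, which we measure through
\[
\Psi=W_m^3-3\sum_{k<m}W_k\nu_k .
\]
She therefore needs a third moment that is a large multiple of $r$. This is available whenever $\tau$ rarely occurs under the fair walk. Nothing is assumed about $\tau$ on the rest of the tree.

\begin{lemma}\label{lem:skew}
For every $\Lambda>0$ there is $r\in(0,1)$ with the following property. If $v\le r$, $m\ge1/r$ and $P(\tau<m)\le r$, then for each $\epsilon\in\{-1,1\}$ there is a law $Q$, admissible for $\tau$, with $\epsilon\,\E_Q\Psi\ge\Lambda r$.
\end{lemma}

We can now build Nature's answer to an arbitrary strategy.

\begin{theorem}\label{thm:lower}
Let $g$ be convex, Lipschitz and not affine. There are $\kappa,\phi_0>0$, depending only on $g$ and $c$, such that for every $0<\phi\le\phi_0$ and every strategy $H$, some $X\in\X_C$ supported on finitely many piecewise linear paths satisfies
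\[
\Loss(H,X)+\phi\,\E N\ge\beta+\kappa\phi^{1/3}.
\]
\end{theorem}

\begin{proof}
\emph{Parameters.} The function $u^c(\frac12,\cdot)$ is Lipschitz and not affine, so its third derivative is nonzero somewhere. By continuity there are a sign $\epsilon$, numbers $s_0>0$ and $0<d<\min(\frac14,\frac c2)$, and a nondegenerate compact interval $I\subset(0,\infty)$ such that
\begin{equation}\label{eq:box}
\epsilon\,x^3u^\gamma_{xxx}(t,x)\ge s_0\qquad\text{for }x\in I,\quad \tfrac12\le t\le\tfrac12+d,\quad|\gamma-c|\le d.
\end{equation}
Fix a nondegenerate compact interval $I'$ in the interior of $I$. By Chebyshev's inequality we may shrink $d$ so that every $X\in\X_C$ satisfies
\begin{equation}\label{eq:stay}
\P(X(t)\in I\mid\F_{1/2})\ge\tfrac12\quad\text{on }\{X(\tfrac12)\in I'\},\qquad\tfrac12\le t\le\tfrac12+d.
\end{equation}
Let $p_0=\frac d8\,\P(G(\frac12)\in I')$. Choose $C_0$ with $|u^\gamma(0,1)-\beta|\le C_0|\gamma-c|/(3c)$ for $|\gamma-c|\le d$. Put $\Lambda=8(C_0+2)/(p_0s_0c)$ and take $r$ from Lemma~\ref{lem:skew}. All these quantities depend only on $g$ and $c$.

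Given $\phi$, let $K$ be the least positive even integer with $s_0\Lambda(c/K)^{3/2}\le\phi$. Define $\omega,\gamma,v$ by \eqref{eq:params}, and write $u=u^\gamma$ and $h=1/K$. We take $\phi_0$ small, so that $K$ is large. Then $v\le r$, $|\gamma-c|\le d$, $u(0,1)\ge\beta-C_0\omega$, and $\omega\ge\kappa\phi^{1/3}$ with $\kappa=\frac r2(s_0\Lambda)^{-1/3}$. The number $m$ is chosen last. In this proof $o(1)$ refers to $m\to\infty$ with $\phi$ and $H$ fixed.

\emph{The process.} We define $X$ cell by cell, in the form required by Lemma~\ref{lem:glue}. Suppose the path is known up to the start $t$ of a cell, and let $x=X(t)$. Every $\xi\in\{-1,0,1\}^m$ determines a continuation through the cell. Let $\tau(\xi)$ be the least $k$ such that $H$ trades during $(t,t+kh/m]$ on this continuation, and let $\tau(\xi)=m$ if there is none. This is a stopping time, because $H$ does not anticipate.

Call the cell \emph{active} if it lies in $[\frac12,\frac12+d]$ and $x\in I$. In an active cell with $P(\tau<m)\le r$, Nature uses the law $Q$ of Lemma~\ref{lem:skew} with the sign $\epsilon$. In every other cell she uses $P$. By Lemma~\ref{lem:glue}, $X\in\X_C$ for large $m$.

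Up to time $\frac12$ she uses only $P$. The central limit theorem therefore gives $\P(X(\frac12)\in I')\ge\frac12\P(G(\frac12)\in I')$ for large $K$ and $m$. At least $dK/2$ cells lie in $[\frac12,\frac12+d]$, so by \eqref{eq:stay} the expected number of active cells is at least $p_0K$.

\emph{The investor's gain.} Let $t_k=k/(Km)$, and consider first
\[
\Sigma=\sum_{k<Km}H(t_k)\,\big(X(t_{k+1})-X(t_k)\big).
\]
Within a cell, split $H(t_k)$ into the position at the start of the cell and the change since then. The first part has zero expected gain by (a). The second part vanishes before step $\tau$, and from then on it has zero expected gain by (b). Hence $\E\Sigma=0$.

Let $D=\sup|H|$. The true gain over a step differs from the corresponding term of $\Sigma$ only if there is a trade in the interior of that step, and then by at most $2D\sigma X(t_k)$. We have $y\le\phi/2+4y^3/\phi^2$ for $y\ge0$, and $Km\sigma^3=\gamma\sigma\to0$. So Lemma~\ref{lem:moments} gives
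\begin{equation}\label{eq:gain}
\E\int_0^1H\,dX\le\frac\phi2\,\E N+\frac{32D^3\sigma^3}{\phi^2}\sum_{k<Km}\E X(t_k)^3=\frac\phi2\,\E N+o(1).
\end{equation}

\emph{Nature's gain.} For the cell $[t,t+h]$ let
\[
\Pi=\E\Big[u(t+h,X(t+h))-u(t,x)+\tfrac\phi2\,\one\{\tau<m\}\;\Big|\;\F_t\Big].
\]
Note that $u(t,x)=\E\,u(t+h,x(1+R_0))$, where $R_0=e^{\sqrt v\mathcal N-v/2}-1$.

Suppose Nature uses $P$. Then $S_m$ converges in law to $1+R_0$ with bounded second moments, hence also in the Wasserstein distance of order one. Since $u(t+h,\cdot)$ is $L$-Lipschitz, $\Pi\ge-o(1)x$. If the cell is active, then $P(\tau<m)>r$, and
\[
\Pi\ge\tfrac12\phi r-o(1)x\ge\tfrac12s_0\Lambda rv^{3/2}-o(1)x.
\]

Suppose Nature uses $Q$, and let $R=S_m-1=\sqrt v\,W_m$. Lemma~\ref{lem:moments} gives $\E_QW_k^4\le C$. With (a), this gives $\E_QS_k^2=1+O(v)$ and $\E_Q[W_kS_k^2]=O(\sqrt v)$. By the equality in (d) and the choice of $Q$,
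\[
\E_QR=0,\qquad\E_QR^2=v+O(v^2),\qquad\epsilon\,\E_QR^3\ge\Lambda rv^{3/2}-O(v^2),\qquad\E_QR^4=O(v^2).
\]
The first four moments of $R_0$ are $0$, $v+O(v^2)$, $O(v^2)$ and $O(v^2)$. The function $y\mapsto u(t+h,x(1+y))$ differs from its cubic Taylor polynomial at $0$ by at most $Cy^4$. For $|y|\le\frac12$ this follows from smoothness, as $x\in I$ and $t+h\le\frac34$, and for other $y>-1$ from the Lipschitz bound. So \eqref{eq:box} gives, for large $K$,
\[
\Pi\ge\tfrac16s_0\Lambda rv^{3/2}-Cv^2\ge\tfrac17s_0\Lambda rv^{3/2}.
\]

\emph{Conclusion.} For large $K$ we have $Krv^{3/2}=\gamma\omega\sqrt{\gamma/c}\ge\frac78c\,\omega$. The event $\tau<m$ implies a trade in the interior of the cell. Summing $\E\Pi$ over the cells therefore gives
\[
\E g(X(1))+\tfrac\phi2\,\E N\ge u(0,1)+\tfrac18p_0s_0\Lambda c\,\omega-o(1)\ge\beta+2\omega-o(1).
\]
Together with \eqref{eq:gain}, this shows that $\Loss(H,X)+\phi\,\E N\ge\beta+\omega$ for large $m$.
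\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:moments}}

Let $s<t$ and $\lambda=(e^{c(t-s)}-1)^{1/2}\le1/100$. For a stopping time $T\in[s,t]$ with finitely many values, \CVC\ gives $\E[(X(t)/X(T)-1)^2\mid\F_T]\le\lambda^2$. Approximation from above and Fatou's lemma extend this to all stopping times in $[s,t]$. Since $|y-1|\le3\lambda$ implies $|\log y|\le4\lambda$, Chebyshev's inequality gives
\[
\P\big(|\log(X(t)/X(T))|>4\lambda\mid\F_T\big)\le\tfrac19 .
\]
Let $T_0=s$, and let $T_{j+1}$ be the first time after $T_j$ at which $\log X$ is at distance $9\lambda$ from $\log X(T_j)$. If $T_{j+1}\le t$ and $\log X(t)$ is within $4\lambda$ of $\log X(T_{j+1})$, then it is not within $4\lambda$ of $\log X(T_j)$. Hence
\[
\tfrac89\,\P(T_{j+1}\le t\mid\F_s)\le\tfrac19\,\P(T_j\le t\mid\F_s),
\]
and $\P(T_j\le t\mid\F_s)\le8^{-j}$. The conditional moment in the lemma is therefore at most
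\[
\sum_{j\ge0}8^{-j}\big(e^{9(j+1)\lambda}-1\big)^4\le C\lambda^4\le C(t-s)^2 .
\]
For the last claim, divide $[0,1]$ into a bounded number of such intervals and condition successively. \qed

\section{Proof of Lemma~\ref{lem:upper}}

We may assume that $n$ is large, since $H=0$ has bounded loss. Write $u=u^c$. By \eqref{eq:delta}, $u_x$ is a Gaussian convolution of a bounded function in the variable $\log x$. Differentiating the kernel gives $|xu_{xx}|+|x^2u_{xxx}|\le C/(1-t)$. So $f=u(t,\cdot)$ satisfies
\begin{equation}\label{eq:taylor}
\big|f(x(1+y))-f(x)-xf'(x)y-\tfrac12x^2f''(x)y^2\big|\le\frac{Cx|y|^3}{1-t}\qquad(y>-1),
\end{equation}
by Taylor's theorem for $|y|\le\frac12$ and by the Lipschitz bound otherwise.

Let $t_i=1-(i/n)^3$, so that $t_n=0$ and $t_0=1$. For $1\le i<n$, hold $u_x(t_i,x)$ shares on $[t_{i+1},t_i)$, where $x=X(t_{i+1})$. This period has length $h_i\le7i^2/n^3$. Apply \eqref{eq:taylor} at $t=t_i$ to the return of $X$ over the period, and to the return of $G$. The first has conditional second moment at most that of the second, and $f''\ge0$. Both have third absolute moment $O(h_i^{3/2})$, by Lemma~\ref{lem:moments}. Since $u(t_{i+1},x)=\E f(xG(h_i))$, we obtain
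\[
\E\big[u(t_i,X(t_i))-u(t_{i+1},x)-u_x(t_i,x)(X(t_i)-x)\mid\F_{t_{i+1}}\big]\le\frac{Cx\,h_i^{3/2}}{1-t_i}\le Cx\,n^{-3/2}.
\]
On $[t_1,1)$ hold nothing. This period has length $n^{-3}$ and $g\le u(t_1,\cdot)$, so \CVC\ gives $\E[g(X(1))-u(t_1,X(t_1))]\le Cn^{-3/2}$. Adding the $n$ estimates and using $\E X(t)\le C$ proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:glue}}

Number the steps of all cells consecutively. Let $\delta=1/(Km)$, $X_k=X(k\delta)$ and $\E_l=\E[\,\cdot\mid\F_{l\delta}]$. Note that $\sigma^2=\gamma\delta$ and $r\sqrt v\le\omega\le1$. We claim that for all $l\le j$,
\begin{equation}\label{eq:global}
\E_lX_j\le(1+\omega)X_l,\qquad\E_l(X_j-X_l)^2\le\sigma^2\sum_{k=l}^{j-1}\E_lX_k^2 .
\end{equation}
Let $i$ be the first cell boundary strictly after $l$. If $j\le i$, these are (c) and (d). If $j>i$, then (a) gives $\E_iX_j=X_i$, so that $\E_i(X_j-X_l)^2=(X_i-X_l)^2+\E_i(X_j-X_i)^2$. The claim follows by induction on $j-l$.

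Fix $l$ and put $D_j=\E_l(X_j/X_l-1)^2$. By \eqref{eq:global}, $D_j\le\sigma^2\sum_{k=l}^{j-1}(1+2\omega+D_k)$. Hence $D_j\le(1+2\omega)((1+\sigma^2)^{j-l}-1)$. The linear interpolant of $i\mapsto(1+\sigma^2)^i-1$ lies below $y\mapsto e^{\sigma^2y}-1$, as one sees by comparing derivatives. By convexity of the square, for all real $t\ge l\delta$,
\[
\E_l(X(t)-X_l)^2\le(1+2\omega)\big(e^{\gamma(t-l\delta)}-1\big)X_l^2 .
\]
Also, (b) and \eqref{eq:global} give $|\E_lX(t)-X_l|\le2\sigma m^{-1/2}X_l\,(t-l\delta)/\delta$.

Now let $(l-1)\delta<s\le l\delta$. The slope of the path reveals $X_l$, so $\F_s=\F_{l\delta}$. Let $\bar X=\max(X_{l-1},X_l)\le X(s)/(1-\sigma)$. For $s\le t\le l\delta$ we have
\[
(X(t)-X(s))^2\le\sigma^2\bar X^2(t-s)^2/\delta^2\le\gamma(t-s)\bar X^2 .
\]
For $t>l\delta$, expand the square around $X_l$ and use $|X_l-X(s)|\le\s\bar X$ in the cross term:
\[
\E_l(X(t)-X(s))^2\le\bar X^2\Big[\gamma(l\delta-s)+4m^{-1/2}\gamma(t-l\delta)+(1+2\omega)\big(e^{\gamma(t-l\delta)}-1\big)\Big].
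\]
In both cases, and also for $s=0$, we conclude for large $m$ that
\[
\E\big[(X(t)/X(s)-1)^2\mid\F_s\big]\le\frac{1+2\omega+4m^{-1/2}}{(1-\sigma)^2}\big(e^{\gamma(t-s)}-1\big)\le(1+3\omega)\big(e^{\gamma(t-s)}-1\big).
\]
As $c=(1+3\omega)\gamma$, the right side is at most $e^{c(t-s)}-1$. \qed

\section{Proof of Lemma~\ref{lem:skew}}

Suppose the lemma fails for some $\Lambda$. Then there is a sequence of instances $(r,v,m,\tau,\epsilon)$ along which $r\to0$, $v\to0$, $m\to\infty$, $P(\tau<m)\to0$, and
\[
z:=\max\{\epsilon\,\E_Q\Psi:\ Q\text{ admissible for }\tau\}<\Lambda r .
\]
Limits are taken along this sequence, and inequalities are asserted for all sufficiently late instances. We write $o_P(1)$ for a quantity that tends to $0$ in $P$-probability. By Doob's inequality,
\begin{equation}\label{eq:Sone}
\max_k|S_k-1|=o_P(1).
\end{equation}

\paragraph{The dual portfolio.}
Each conditional constraint in Definition~\ref{def:adm}, multiplied by the probability of the node on which it conditions, is linear in $Q$. So $z$ is the value of a finite linear program, which is feasible because $P$ is admissible. Strong duality supplies multipliers for (a), (b), (c) and (d) respectively:
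\begin{itemize}
\item constants $\eta_k\in\R$;
\item $\G_k$-measurable $\chi_k\in\R$;
\item $\G_l$-measurable $p_{lj}\ge0$;
\item $\G_l$-measurable $q_{lj}$, nonnegative except possibly for $q_{0m}$.
\end{itemize}
With $J_k=\sum_{l\le k<j}p_{lj}$, they are such that the function
\[
Z_m=z+\sum_{k<m}(\eta_k+\chi_k+J_k)\Delta W_k+\sum_{l<j}q_{lj}\Big[(W_j-W_l)^2-\sum_{k=l}^{j-1}\nu_k\Big]-\epsilon\Psi
\]
satisfies, at every point of $\{-1,0,1\}^m$,
\begin{equation}\label{eq:dual}
Z_m\ge\frac1m\sum_{k<\tau}S_k|\chi_k|+r\sum_{l<j}p_{lj}S_l\ge0 .
\end{equation}
One may read $q_{lj}$ as a number of variance contracts, bought at time $l$ and expiring at time $j$. For $i\le k$ put
\[
\Gamma_{i,k}=\sum_{l\le i,\ j>k}q_{lj}.
\]
This is $\G_i$-measurable and \emph{nondecreasing in $i$}. Define also
\begin{equation}\label{eq:e}
e_k=\eta_k+\chi_k+J_k+2\sum_{i<k}\Gamma_{i,k}\Delta W_i-\epsilon(3W_k^2+\nu_k).
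\end{equation}
The sum in \eqref{eq:e} equals $\sum_{l\le k<j}q_{lj}(W_k-W_l)$. Since $(\Delta W_k)^2=\nu_k\xi_{k+1}^2$ and $(\Delta W_k)^3=\nu_k\Delta W_k$, expanding the squares and the cube shows that $Z_m$ is the final value of the process
\begin{equation}\label{eq:Z}
Z_0=z,\qquad\Delta Z_k=e_k\Delta W_k+(1-\xi_{k+1}^2)\,\nu_k\,(3\epsilon W_k-\Gamma_{k,k}).
\end{equation}
At each node, $Z$ is the average of its values at the two children with $\xi_{k+1}=\pm1$. By \eqref{eq:dual} and backward induction, $Z\ge0$ at \emph{every} node of the ternary tree.

Under $P$, the process $Z$ is a nonnegative martingale that starts at $z\to0$. Thus $P(\max_kZ_k>y)\le z/y$. Moreover $Z_{k+1}\le2Z_k$ under $P$. For $y>z$, the process stopped on first exceeding $y$ is therefore bounded by $2y$ and has second moment at most $2yz$. It follows that $P(\sum_k(\Delta Z_k)^2>y^2)\le3z/y$. Under $P$ we have $(\Delta Z_k)^2=e_k^2S_k^2/m$. Combining these facts with \eqref{eq:Sone}, \eqref{eq:dual} and $P(\tau<m)\to0$, we get
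\begin{equation}\label{eq:small}
\max_kZ_k=o_P(1),\qquad\frac1m\sum_{k<m}\big(|e_k|+|\chi_k|\big)=o_P(1).
\end{equation}

\paragraph{A window in which $J$ can be predicted.}
By \eqref{eq:dual}, $\E_P\sum p_{lj}S_l\le z/r<\Lambda$. So $\sum p_{lj}$ is bounded in probability. The sequence $J_k=\sum_{l\le k}\sum_jp_{lj}-\sum_{j\le k}\sum_lp_{lj}$ is a difference of two nondecreasing sequences with values in $[0,\sum p_{lj}]$. Hence
\[
F(t)=\int_0^tJ_{\lfloor my\rfloor}\,dy
\]
is a difference of two convex functions that vanish at $0$ and whose Lipschitz constants are bounded in probability. By the Arzel\`a--Ascoli and Prokhorov theorems, we may pass to a subsequence along which $F$ converges in law in $C[0,1]$ to a difference $F^*$ of two random convex functions.

A convex function has a second-order Taylor expansion at almost every point. By Fubini's theorem there is a deterministic $t\in(0,1)$ at which $F^*$ almost surely has one. The third difference
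\[
D_wF=F(t+w)-3F(t)+3F(t-w)-F(t-2w)
\]
vanishes on quadratics, so
\begin{equation}\label{eq:diff}
w^{-2}D_wF^*\to0\quad\text{almost surely as }w\to0 .
\end{equation}
We will contradict this. Fix any $0<w<\min(t/2,1-t)$, and put $k_0=\lceil tm\rceil$ and $k_1=\lceil(t+w)m\rceil$. For $k_0\le i<k_1$ define the $\G_i$-measurable variable
\[
a_i=\frac1m\sum_{k=i+1}^{k_1-1}(3\epsilon W_i-\Gamma_{i,k}).
\]
Under $P$ we have $W_k^2=\sum_{i<k}(2W_i\Delta W_i+\nu_i)$. So \eqref{eq:e} and \eqref{eq:Sone} give, uniformly in $k$,
\[
e_k-\chi_k=J_k+\eta_k-\frac{3\epsilon k}m-2\sum_{i<k}(3\epsilon W_i-\Gamma_{i,k})\Delta W_i+o_P(1).
\]
Sum this over $k_0\le k<k_1$ and divide by $m$. The left side becomes $o_P(1)$, by \eqref{eq:small}. The terms $J_k$ contribute $F(t+w)-F(t)+o_P(1)$, and $F(t+w)-F(t)-D_wF$ is $\G_{k_0}$-measurable. So are the constants and the terms with $i<k_0$. There is thus a $\G_{k_0}$-measurable variable $Y_{k_0}$ such that
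\begin{equation}\label{eq:Y}
Y_k:=Y_{k_0}+\sum_{i=k_0}^{k-1}a_i\Delta W_i\qquad\text{satisfies}\qquad Y_{k_1}=\tfrac12D_wF+o_P(1).
\end{equation}
It remains to show that $|Y_{k_1}|$ is at least of order $w^2$ with probability bounded away from $0$. A lower bound on the $a_i$ would not suffice, since a martingale can be steered close to $0$ by raising the stakes whenever it strays. We show that the stakes $a_i$ cannot be raised by much.

\paragraph{What a pause in the price implies.}
Consider a node at time $i$ with $S_i\ge\frac45$, and let $i\le k<m$. Follow it by one step $\xi_{i+1}=\pm1$, and then by zeros up to time $k+1$. By \eqref{eq:Z} and $\Gamma_{j,j}\ge\Gamma_{i,j}$,
\[
0\le Z_{k+1}\le Z_{i+1}+\frac{S_{i+1}^2}m\sum_{j=i+1}^k(3\epsilon W_{i+1}-\Gamma_{i,j}).
\]
Divide by $S_{i+1}^2\ge\frac12$ and average over the two values of $\xi_{i+1}$. This gives
\[
\frac1m\sum_{j=i+1}^k(3\epsilon W_i-\Gamma_{i,j})\ge-2Z_i ,
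\]
an inequality that involves only the original node. Taking $k=k_1-1$ yields the first bound below. Using $\Gamma_{k,j}\ge\Gamma_{i,j}$ in the definition of $a_k$ yields the second. For $k_0\le i\le k<k_1$, on every path with $S_i\ge\frac45$,
\begin{equation}\label{eq:mono}
a_i\ge-2Z_i,\qquad a_k\le a_i+2Z_i+3\epsilon\,\frac{k_1-1-k}m\,(W_k-W_i).
\end{equation}

Let $R\ge1$ be an absolute constant, to be chosen below. Let $T$ be the first $k\ge k_0$ at which
\[
|W_k-W_{k_0}|>R\sqrt w\quad\text{or}\quad Z_k>10^{-3}w^{3/2}\quad\text{or}\quad|S_k-1|>\tfrac1{10},
\]
with $T=\infty$ if there is none. By \eqref{eq:Sone}, \eqref{eq:small} and Azuma's inequality for the stopped walk,
\begin{equation}\label{eq:T}
P(T<k_1)\le2e^{-R^2/3}+o(1).
\end{equation}
For $k_0\le i\le k<\min(T,k_1)$, \eqref{eq:mono} gives
\begin{equation}\label{eq:band}
-w^{3/2}\le a_k\le a_i+7Rw^{3/2}.
\end{equation}
We also claim that
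\begin{equation}\label{eq:floor}
a_i\ge w^{3/2}\qquad\text{if }k_0\le i\le k_0+wm/4\text{ and }i<T .
\end{equation}
To see this, take $k=k_0+\lfloor wm/2\rfloor$. We have $W_k-W_i=S_i(S_k/S_i-1)/\sqrt v$ with $S_i\ge0.9$. Under $P$, the factor $(S_k/S_i-1)/\sqrt v$ is independent of $\G_i$ and differs from $m^{-1/2}(\xi_{i+1}+\dots+\xi_k)$ by $o(1)$ in $L^2$, uniformly in $i$. The variance of this sum is at least $w/4-o(1)$, and $\P(\mathcal N>2/0.9)>0.013$. By the central limit theorem, the event
\[
\epsilon(W_k-W_i)\le-\sqrt w,\qquad S_k\ge\tfrac45
\]
has conditional probability at least $1/100$ given $\G_i$. Since $Z$ is a nonnegative martingale, some continuation in this event has $Z_k\le100Z_i$. Apply both parts of \eqref{eq:mono} on that continuation, and note that $(k_1-1-k)/m\to w/2$. We find
\[
a_i\ge\big(\tfrac32-o(1)\big)w^{3/2}-2Z_i-2Z_k\ge\big(\tfrac32-0.202-o(1)\big)w^{3/2}.
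\]
As $a_i$ does not depend on the continuation, this proves \eqref{eq:floor}.

\paragraph{Anti-concentration.}
For $k_0\le i<\min(T,k_1)$ put
\[
\bar a_i=\min_{k_0\le j\le i}a_j+8Rw^{3/2}.
\]
This sequence is nonincreasing. By \eqref{eq:band}, $\bar a_i\ge w^{3/2}$ and $|a_i|\le\bar a_i$. In the range of \eqref{eq:floor} we also have $a_i/\bar a_i\ge1/(9R)$. With $\sgn0=1$,
\[
\frac{|Y_{i+1}|}{\bar a_i}\ge\frac{|Y_i|}{\bar a_i}+\sgn(Y_i)\,\frac{a_i}{\bar a_i}\,\Delta W_i .
\]
Because $\bar a$ is nonincreasing, these inequalities can be chained. On $\{T\ge k_1\}$ they give
\begin{equation}\label{eq:tanaka}
|Y_{k_1}|\ge w^2M,\qquad M=\frac1{\sqrt{wm}}\sum_{i=k_0}^{k_1-1}\theta_i\xi_{i+1},
\end{equation}
where $\theta_i=\sgn(Y_i)S_ia_i/\bar a_i$ for $i<T$, and $\theta_i=1$ for $i\ge T$.

Each $\theta_i$ is $\G_i$-measurable with $|\theta_i|\le1.1$, and $|\theta_i|\ge1/(10R)$ for at least $wm/4$ indices. Hence
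\[
\E_PM=0,\qquad(20R)^{-2}\le\E_PM^2\le2,\qquad\E_PM^4\le3(1.1)^4+o(1)\le5,
\]
where the last bound follows by expanding one step at a time. Put $\mu=(20R)^{-3}/10$. H\"older's inequality gives
\[
\E_P\max(M,0)=\tfrac12\E_P|M|\ge\frac{(\E_PM^2)^{3/2}}{2(\E_PM^4)^{1/2}}\ge2\mu .
\]
By Cauchy--Schwarz the left side is at most $\mu+(2P(M\ge\mu))^{1/2}$, so $P(M\ge\mu)\ge\mu^2/2$.

Now choose $R$ so large that $2e^{-R^2/3}\le\mu^2/4$. Then \eqref{eq:T} and \eqref{eq:tanaka} give
\[
P\big(|Y_{k_1}|\ge\mu w^2\big)\ge\mu^2/4-o(1).
\]
By \eqref{eq:Y} and the convergence in law of $F$, it follows that $\P(|D_wF^*|\ge\mu w^2)\ge\mu^2/4$. This holds for every small $w$ with the same $\mu$, which contradicts \eqref{eq:diff}. \qed

\end{document}
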